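# Sharp Approximation Results for the Polygonal Distribution

Claude

*Autonomous unpublished manuscript*

### Abstract

A polygonal distribution is a finite mixture of triangular distributions on the unit interval. We determine how well $g$ components can approximate a concave density. In the supremum norm, the worst-case error is exactly $1/g$ for every $g$, and we find the limit of $g^2$ times the error at every Lipschitz concave density. In Kullback–Leibler (KL) divergence, $g^4$ times the error converges at every concave density. The largest limit is $3\varpi^4/160$, where $\varpi$ is the lemniscate constant, and it is attained at a single explicit density. The worst-case KL error also has an exact $g^{-4}$ asymptotic, with a strictly larger constant. Corresponding results are obtained for the Hellinger divergence and for all powers of polygonal functions.

## 1 Introduction

The cost of replacing a curve by a broken line is an old subject in approximation theory. For smooth functions, the leading term of the error under optimal knots is classical (McClure, 1975; Burchard & Hale, 1975); see Baêta (2025) for a recent weighted version. Ludwig (1999) removed smoothness from the analogous formula for the areas of convex discs. Optimal orders over classes of convex functions can be found in Rote (1992) and Khatamov (2006).

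In statistics, such approximations control the bias of shape-constrained estimators; see Baraud & Birgé (2016) and Baraud et al. (2022). In particular, a log-concave density is within squared Hellinger divergence $O(g^{-4})$ of a density with $g$ linear pieces (Compton & Li, 2026, Lem. 20). That result does not identify the constant, and it does not require the approximant to be polygonal in the following sense of Karlis & Xekalaki (2008).

For $x\in[0,1]$ and $\theta\in(0,1)$, let
$$T_\theta(x)=2\min\{x/\theta,\ (1-x)/(1-\theta)\},$$
and let $T_0(x)=2(1-x)$ and $T_1(x)=2x$. Write $\mathcal P_g$ for the cone of functions $\sum_{i=1}^g\pi_iT_{\theta_i}$ with $\pi_i\ge0$ and $\theta_i\in[0,1]$. Its members with $\sum_i\pi_i=1$ form the class $\mathcal F_g$ of polygonal densities. Let $\mathcal C$ be the class of continuous concave densities on $[0,1]$. Every concave density belongs to $\mathcal C$ after its two endpoint values are adjusted.

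The work closest to ours is Nguyen & McLachlan (2017). Their Theorem 2 and its proof place every non-negative concave $h\in C^2[0,1]$ within $\|h''\|_\infty/(8g^2)$ of $\mathcal P_{g+1}$. This bound is not uniform in $h$, and the approximant need not be a density. Their Proposition 2 states that squares of polygonal functions approximate such densities in KL divergence, with no rate.

We replace these statements by sharp ones. Firstly, we show that
$$\sup_{h\in\mathcal C}\ \inf_{f\in\mathcal F_g}\|h-f\|_\infty=\frac1g\qquad\text{for every } g\ge 1,$$
and we find the leading term of the error at each Lipschitz $h$. Secondly, we study a constant $\gamma\in(1,15/4]$ that governs worst-case least-squares approximation of concave functions. Thirdly, with $K(h\|f)=\int h\log(h/f)$ and $\varpi=2\int_0^1(1-z^4)^{-1/2}\,dz$, we prove that
$$\max_{h\in\mathcal C}\ \lim_{g\to\infty}g^4\inf_{f\in\mathcal F_g}K(h\|f)=\frac{3\varpi^4}{160},\qquad
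\lim_{g\to\infty}g^4\sup_{h\in\mathcal C}\ \inf_{f\in\mathcal F_g}K(h\|f)=\gamma\,\frac{3\varpi^4}{160}.$$
We characterize $\gamma$ by a variational formula, but we do not obtain its numerical value.

## 2 Uniform Approximations via Polygonal Densities

For a concave function $h$, let $\mu$ be the measure $-h''$ on the interior of its domain, and let $a$ be the density of the absolutely continuous part of $\mu$. For an interval $I$ of length $|I|$, we write $\mu(I)$ for the mass of its interior. We use the standard fact that, at almost every $x$, $h$ has a second-order Taylor expansion with second derivative $-a(x)$, and $\mu(I)/|I|\to a(x)$ as $I\ni x$ shrinks. All partitions are finite partitions into intervals, which we call cells.

**Lemma 1** (Blaschke & Pick, 1916). *Every continuous, non-negative and concave $h$ on $[0,1]$ equals $\int T_\theta\,dG(\theta)$, where*
$$G=\tfrac12h(0)\delta_0+\tfrac12h(1)\delta_1+\tfrac12\theta(1-\theta)\mu(d\theta).$$
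*The total mass of $G$ is $\int h$.*

Thus a continuous, non-negative and concave function with at most $g-1$ affine pieces lies in $\mathcal P_g$. Conversely, every member of $\mathcal P_g$ is concave and has at most $g+1$ affine pieces. Put $D_g(h)=\inf_{f\in\mathcal F_g}\|h-f\|_\infty$.

**Theorem 1.** *For every $g\ge1$, $\sup_{h\in\mathcal C}D_g(h)=1/g$. The value is unchanged if $\mathcal F_g$ is enlarged to $\mathcal P_g$, or if it is restricted to mixtures with equal weights.*

*Proof.* For the upper bound, we use the argument behind Koksma's inequality. Identify $G$ with its distribution function, let $\theta_i$ be its $(i-\frac12)/g$ quantile, and let $G_g$ give mass $1/g$ to each $\theta_i$. Then $|G-G_g|\le1/(2g)$. For $x\in(0,1)$, the map $\theta\mapsto T_\theta(x)$ increases from $2(1-x)$ to $2$ and then decreases to $2x$, so its total variation is $2$. Integration by parts gives
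$$\Big|h(x)-\frac1g\sum_{i=1}^gT_{\theta_i}(x)\Big|=\Big|\int_0^1(G-G_g)(\theta)\,\partial_\theta T_\theta(x)\,d\theta\Big|\le\frac1g .$$
The bound extends to $x=0,1$ by continuity.

For the lower bound, take $\alpha\in(0,1)$ and the concave density
$$h_\alpha(x)=\frac{(1+\alpha)(2+\alpha)}{2g}\Big[x^\alpha(1-x)+(2g-1)x(1-x)^\alpha\Big].$$
Suppose that, for some $\epsilon<1/g$, each $h_\alpha$ is within $\epsilon$ of some $\sum_i\pi_iT_{\theta_i}\in\mathcal P_g$. The weights are bounded, since $\sum_i\pi_i\le1+\epsilon$. Along a sequence $\alpha\to0$, we may therefore assume that
$$\pi_i\to\pi_i^*,\qquad \theta_i^\alpha\to p_i,\qquad(1-\theta_i)^\alpha\to q_i .$$
As $\max(p_i,q_i)=1$, the counts $k=\#\{i:p_i<1\}$ and $l=\#\{i:q_i<1\}$ satisfy $k+l\le g$.

Fix $y\in(0,1)$ different from every $p_i$. At $x=y^{1/\alpha}$, we have $h_\alpha(x)\to y/g$ and $T_{\theta_i}(x)\to2\cdot\mathbf 1\{p_i<y\}$. Hence $y/g$ is within $\epsilon$ of the step function $2\sum_i\pi_i^*\mathbf 1\{p_i<y\}$, which has at most $k$ non-zero values. Each non-zero value covers a range of $y/g$ of length at most $2\epsilon$, and the value zero covers a range of length at most $\epsilon$. Thus $1/g\le(2k+1)\epsilon$, which forces $k\ge1$.

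The same argument at $x=1-y^{1/\alpha}$ gives $(2g-1)/g\le(2l+1)\epsilon$, which forces $l\ge g$. This contradicts $k+l\le g$. □

*Remark* 1. Normalized Bernstein polynomials preserve concavity and converge uniformly. The supremum is therefore still $1/g$ over the smooth densities considered by Nguyen & McLachlan (2017).

To treat individual densities, we use the classical principle of equalizing the error over cells, in a form that needs no smoothness.

**Lemma 2.** *Let $\mu$ be a finite measure on a compact interval $J$. Let $\Phi$ be a function of subintervals with $0\le\Phi(I)\le C\mu(I)^\beta|I|^{1-\beta}$, where $0<\beta<1$. Suppose that $\Phi(I)/|I|\to\phi(x)$ as $I\ni x$ shrinks, for almost every $x$.*

*(i) Along any partitions of $J$ whose mesh tends to zero, $\sum_I\Phi(I)\to\int_J\phi$.*

*(ii) If $\Phi$ is continuous in the endpoints, then as $t\downarrow0$ there are partitions with at most $(\int_J\phi+o(1))/t$ cells, each having $\Phi(I)\le t$.*

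*Proof.* The step functions with values $\Phi(I)/|I|$ converge almost everywhere and are bounded in $\mathcal L_{1/\beta}$. Uniform integrability gives (i).

For (ii), cut $J$ into $\lceil t^{-1/2}\rceil$ equal parts. Traverse each part from the left, ending a cell as soon as $\Phi$ reaches $t$. The bound on $\Phi$ makes this procedure terminate. All but at most $\lceil t^{-1/2}\rceil$ cells have $\Phi(I)=t$, so (i) gives the count. □

**Theorem 2.** *For every Lipschitz $h\in\mathcal C$,*
$$\lim_{g\to\infty}g^2D_g(h)=\frac{\Lambda^2}{8},\qquad\text{where}\quad\Lambda=\inf\Big\{\int_0^1\sqrt{a/s}\ :\ 0<s\le2,\ \int_0^1s\le\frac32\Big\}$$
*and the infimum is over measurable functions $s$.*

*Proof.* Let $c_I$ be the line through the endpoints of the graph of $h$ over $I$. Put $\sigma(I)=\max_I(h-c_I)$ and $\tau(I)=\int_I(h-c_I)$. Concavity gives
$$\sigma(I)/2\le\tau(I)/|I|\le\sigma(I)\le\mu(I)|I|/4 .$$
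Let $N(\epsilon)$ be the least number of cells in a partition with $\max_I\sigma(I)\le2\epsilon$ and $\sum_I\tau(I)\le\epsilon$. We claim that
$$D_g(h)<\epsilon\ \Rightarrow\ N(\epsilon)\le g+1,\qquad N(\epsilon)\le g-1\ \Rightarrow\ D_g(h)\le\epsilon. \tag{1}$$

If $f\in\mathcal F_g$ is within $\epsilon$ of $h$, then $h-c_I\le h-f+\epsilon$ on each affine piece $I$ of $f$. Since $\int(h-f)=0$, the first implication follows.

For the second, choose numbers $b_I\in[(\sigma(I)-\epsilon)_+,\epsilon]$ and put $f=\min_I(c_I+b_I)$. We have $c_I\ge h$ outside $I$, and $0\le c_I\le h$ on $I$. Hence $f\in\mathcal P_g$ and $\|f-h\|_\infty\le\epsilon$. At the largest values of the $b_I$, we have $\int f=1-\sum_I\tau(I)+\epsilon\ge1$. At the smallest values, $b_I\le\sigma(I)/2\le\tau(I)/|I|$, so $\int f\le1$. An intermediate choice gives a density, which proves (1).

By (1), it suffices to show that $\sqrt{8\epsilon}\,N(\epsilon)\to\Lambda$. At almost every $x$, as $I\ni x$ shrinks,
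$$\sigma(I)/|I|^2\to a(x)/8,\qquad\tau(I)/|I|^3\to a(x)/12. \tag{2}$$

In the definition of $\Lambda$, we may take $s$ continuous. Indeed, replace $s$ by $(1-\eta)s+\eta$, mollify periodically, and use dominated convergence before letting $\eta\to0$. For continuous $s$, apply Lemma 2(ii) with $t=\sqrt\epsilon$ and
$$\Phi(I)^2=\frac{\max\{\sigma(I),\,3\tau(I)/(2|I|)\}}{\min_Is}.$$
The resulting cells have $\sigma(I)\le2\epsilon$ and $\tau(I)\le\frac23\epsilon\int_Is$. By (2), $\phi=\sqrt{a/(8s)}$. Thus $\limsup\sqrt{8\epsilon}\,N(\epsilon)\le\Lambda$.

Conversely, add $\lceil\epsilon^{-1/4}\rceil$ equally spaced points to a partition that attains $N(\epsilon)$. This preserves both constraints. Let $I_x$ be the cell containing $x$, and fix $\eta\in(0,1)$. Let $S$ be the set on which $a(x)>0$ and both ratios in (2), evaluated at $I_x$, are at least $1-\eta$ times their limits. The measure of $S'=\{a>0\}\setminus S$ tends to zero with $\epsilon$.

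Define $s=(1-\eta)^2a|I_x|^2/(8\epsilon)$ on $S$, $s=1$ on $S'$, and $s=\eta/2$ elsewhere. Then $s\le2$ and $\int_Ss\le\frac32(1-\eta)$, so $s$ is admissible for small $\epsilon$. Consequently,
$$\Lambda\le\frac{\sqrt{8\epsilon}}{1-\eta}\int_0^1\frac{dx}{|I_x|}+\int_{S'}\sqrt a\le\frac{\sqrt{8\epsilon}\,N(\epsilon)}{1-\eta}+o(1).$$
Let $\epsilon\to0$ and then $\eta\to0$. □

*Remark* 2. Applying (1) to $g$ equal cells gives
$$D_{g+1}(h)\le\frac{\|h''\|_\infty}{12g^2}\qquad\text{for } h\in\mathcal C\cap C^2[0,1].$$
Thus the earlier constant $1/8$ drops to $1/12$, even though the approximant must now be a density. Theorem 2 with $h(x)=6x(1-x)$ shows that $1/12$ is optimal. The constraint $\int s\le3/2$ is the effect of requiring unit mass.

## 3 Least-Squares Results for Concave Functions

Let $v$ be continuous and concave on a compact interval $J$. For $I\subset J$, let $L_I$ be the least-squares line of $v$ on $I$, and put $e(v;I)=\int_I(v-L_I)^2$. Let $e_n(v;J)$ be the minimum of $\sum_Ie(v;I)$ over partitions of $J$ with at most $n$ cells. Refining a partition cannot increase this sum. Part (iii) of the next lemma uses the exchange argument for Monge costs (cf. Aggarwal et al., 1994).

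**Lemma 3.** *(i) $L_I\ge v$ outside the interior of $I$, and $|v-L_I|\le4(\max_Iv-\min_Iv)$ on $I$.*

*(ii) $e(v;I)\le\mu(I)^2|I|^3/192$.*

*(iii) The sequence $n\mapsto e_n(v;J)$ is convex.*

*Proof.* (i) Write $I=[s,t]$. The residual $\rho=v-L_I$ is concave and is orthogonal on $I$ to all affine functions. If $\rho(t)>0$, then $\{\rho>0\}\cap I$ is an interval with endpoints $z<t$. Then $\int_I(x-z)\rho>0$, which is impossible. Thus $\rho(t)\le0$, and similarly $\rho(s)\le0$. Since $\rho\ge0$ at some interior point, concavity gives $\rho\le0$ outside $I$. The second assertion holds because the projection kernel integrates to one and is bounded in modulus by $4/|I|$.

(ii) Take $I=[0,1]$ and $\mu(I)<\infty$. Up to an affine function, $v(x)=-\int(x-z)_+\,\mu(dz)$. Direct integration gives $e((\cdot-z)_+;I)=z^3(1-z)^3/3\le1/192$. Apply Minkowski's inequality and rescale.

(iii) Write $e(s,t)=e(v;[s,t])$, so that $\partial_te=\rho(t)^2$. Differentiating the normal equations in $s$ gives $\int_Iq\,\partial_sL_I=-q(s)\rho(s)$ for every affine $q$. The affine $q$ that represents evaluation at $t$ has $q(s)=-2/(t-s)$. Hence $\partial_sL_I(t)=2\rho(s)/(t-s)$, and (i) yields
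$$\partial_s\partial_te=-4\rho(s)\rho(t)/(t-s)\le0 .$$
Integrating,
$$e(s,t')+e(s',t)\le e(s,t)+e(s',t')\qquad\text{for } s\le s'<t'\le t. \tag{3}$$

For $n\ge2$, take optimal partitions $x_0<\dots<x_{n-1}$ and $y_0<\dots<y_{n+1}$. Let $i\in\{0,\dots,n-2\}$ be the least index with $y_{i+2}\le x_{i+1}$. Then $x_i\le y_{i+1}$. The partitions
$$(x_0,\dots,x_i,y_{i+2},\dots,y_{n+1})\quad\text{and}\quad(y_0,\dots,y_{i+1},x_{i+1},\dots,x_{n-1})$$
have $n$ cells each, and (3) gives $2e_n\le e_{n-1}+e_{n+1}$. □

Now define
$$\gamma_n=720n^4\sup\{e_n(v;[0,1]):v\text{ continuous and concave},\ \mu([0,1])\le1\},\qquad\gamma=\inf_n\gamma_n .$$
The factor $720$ is chosen so that the parabola $-x^2/2$ gives the value one. By scaling,
$$e_n(v;J)\le\frac{\gamma_n\,\mu(J)^2|J|^3}{720n^4}. \tag{4}$$

**Proposition 1.** *We have $\gamma_n\le15/4$ for all $n$, $\gamma_n\to\gamma$, and $\gamma>1$.*

*Proof.* Let $\mu([0,1])\le1$. The quantiles of the measure $\frac25\mu+\frac35dx$ cut $[0,1]$ into at most $m$ cells whose interiors have mass at most $1/m$. By the arithmetic–geometric mean inequality, each cell has $\mu(I)^2|I|^3\le m^{-5}$. Applying (4) on each cell gives $\gamma_{mn}\le\gamma_n$. In particular, $\gamma_m\le\gamma_1\le720/192=15/4$. Since $\gamma_n/n^4$ is non-increasing, we also have $\limsup_m\gamma_m\le\gamma_n$ for every $n$. Hence $\gamma_n\to\gamma$.

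For the strict inequality, let $k=3\pi$ and $v(x)=-x^2/2-\epsilon\cos kx$, which is concave for $0<\epsilon\le k^{-2}$. If $I=[s,t]$ has length $\ell$ and midpoint $z$, then
$$e(v;I)=\frac{\ell^5}{720}+2\epsilon c(\ell)\cos kz+\epsilon^2e(\cos kx;I),\qquad c(\ell)=\int_{-\ell/2}^{\ell/2}\Big(\frac{x^2}2-\frac{\ell^2}{24}\Big)\cos kx\,dx .$$
Put $d(\ell)=c(\ell)+c(1)\sin(k\ell/2)$ and
$$P(\ell)=\frac{\ell^5-5\ell+4}{720}=\frac{(\ell-1)^2(\ell^3+2\ell^2+3\ell+4)}{720}\ge\frac{(\ell-1)^2}{180}.$$
Then
$$e(v;I)-\frac{5\ell-4}{720}+\epsilon c(1)(\sin kt-\sin ks)=P(\ell)+2\epsilon d(\ell)\cos kz+\epsilon^2e(\cos kx;I). \tag{5}$$
We claim that, for a small fixed $\epsilon$, the right-hand side is at least $\epsilon^2/4$ for every $I$.

We have $c'(\ell)=\ell^2\cos(k\ell/2)/12-\ell\sin(k\ell/2)/(6k)$. Therefore $d(1)=0$ and $d'(1)=1/(6k)<1/50$. When $\ell=1$,
$$e(\cos kx;I)=\frac12-\frac{4\cos^2kz}{k^2}-\frac{48\sin^2kz}{k^4}>0.44 .$$
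So there is an $\eta>0$ such that $|d(\ell)|\le|\ell-1|/50$ and $e(\cos kx;I)\ge0.4$ whenever $|\ell-1|\le\eta$, uniformly in $z$. In this range, completing the square bounds the right-hand side of (5) below by $(0.4-180/2500)\epsilon^2>\epsilon^2/4$. For $|\ell-1|>\eta$, we have $P(\ell)\ge c_\eta(1+\ell^5)$ with $c_\eta>0$, while $|d(\ell)|\le C(1+\ell^3)$. The claim follows for small $\epsilon$.

Sum (5) over any partition of $[0,n]$ into $n$ cells. The sine terms cancel, and so $e_n(v;[0,n])\ge n/720+n\epsilon^2/4$. Since $\mu([0,n])=n$, (4) gives $\gamma_n\ge1+180\epsilon^2$ for every $n$. □

## 4 Kullback–Leibler and Hellinger Results

Fix $r>0$. Let $\mathcal U_r$ be the class of continuous, non-negative and concave $u$ on $[0,1]$ with $\int u^r=1$. With $H^2(h,f)=\int(\sqrt h-\sqrt f)^2$, let $R_g(u)$ denote either of
$$\inf_{f\in\mathcal P_g\cap\,\mathcal U_r}K(u^r\|f^r)\qquad\text{or}\qquad\inf_{f\in\mathcal P_g\cap\,\mathcal U_r}2H^2(u^r,f^r).$$
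Every result below holds for both choices. The case $r=1$ is the approximation of $\mathcal C$ by $\mathcal F_g$. The case $r=2$ is approximation by the squared family of Nguyen & McLachlan (2017).

Concavity implies that every $u\in\mathcal U_r$ satisfies
$$\max u^r\le r+1,\qquad|(\log u)'(x)|\le1/\min(x,1-x). \tag{6}$$
Hence $\mathcal U_r$ is sequentially compact under locally uniform convergence on $(0,1)$. The error at $u$ will be governed by
$$A(u)=\int_0^1\big(a^2u^{r-2}\big)^{1/5}dx .$$

We first maximize this functional. The result resembles the functional affine isoperimetric inequalities of Artstein-Avidan et al. (2012), although the functional and its maximizer are different. Put $p=4(r+1)/3$, and let $Q$ be the quantile function of the $\mathrm{Beta}(\frac12+\frac1p,\frac12)$ distribution. Let $u_*\in\mathcal U_r$ be proportional to
$$y_*(x)=Q\big(2\min(x,1-x)\big)^{1/p}.$$
Equivalently, $y_*$ is symmetric about $1/2$ and increases strictly from $0$ to $1$ on $[0,1/2]$, where it solves
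$$y'=c\,(y^{-p}-1)^{1/2} \tag{7}$$
for a constant $c>0$. Thus $y_*''=-\frac12c^2p\,y_*^{-p-1}$ is continuous and negative on $(0,1)$.

**Proposition 2.** *For every $u\in\mathcal U_r$,*
$$A(u)^5\le\frac{108\,\varpi^4}{(r+1)^2},$$
*with equality if and only if $u=u_*$.*

*Proof.* Put $y=u/\max u$ and $M=\int y^r$, so that $A(u)^5=A(y)^5/M$. Let $[x_0,x_1]$ be the set on which $y=1$. Write $A_-$ and $M_-$ for the contributions of $(0,x_0)$ to $A(y)$ and $M$. Write $A_+$ and $M_+$ for those of $(x_1,1)$.

On $(0,x_0)$, set $q=(y')^{-1/2}$ and $W=(1-y^p)^{3/4}$, using right derivatives. The function $q$ is non-decreasing, with $q'=-\frac12y''(y')^{-3/2}$ almost everywhere. By Hölder's inequality,
$$A_-=\int_0^{x_0}(2q'W)^{2/5}\big(W^{-2/3}y^{(r-2)/3}y'\big)^{3/5}
\le\Big(2\int_0^{x_0}q'W\Big)^{2/5}\Big(\int_0^1\frac{z^{p/4-1}}{\sqrt{1-z^p}}\,dz\Big)^{3/5}. \tag{8}$$
The last integral equals $B(\frac14,\frac12)/p=2\varpi/p$.

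Next, $W$ is absolutely continuous and decreases to $W(x_0)=0$, while $\int_0^xq'\le q(x)$. Tonelli's theorem and the Cauchy–Schwarz inequality give
$$\begin{aligned}\int_0^{x_0}q'W&\le\int_0^{x_0}q\,(-W')=(r+1)\int_0^{x_0}y^{r/2}\cdot\frac{y^{p-1-r/2}\sqrt{y'}}{(1-y^p)^{1/4}}\\
&\le(r+1)M_-^{1/2}\Big(\int_0^1\frac{z^{5p/4-1}}{\sqrt{1-z^p}}\,dz\Big)^{1/2}.\end{aligned} \tag{9}$$
Here the last integral equals $B(\frac54,\frac12)/p=2\varpi/(3p)$. Combining (8) and (9), and arguing symmetrically on the right, we obtain
$$A_\pm^5\le\frac{27\varpi^4}{4(r+1)^2}M_\pm .$$
The inequality follows from $A(y)^5\le16(A_-^5+A_+^5)$ and $M_-+M_+\le M$.

Equality requires $x_0=x_1$, $M_-=M_+$, $y(0)=y(1)=0$, and equality in the Cauchy–Schwarz step. The last condition is (7) on the left, and its mirror image on the right. The length and the mass of a side are then fixed multiples of $1/c$. Equal masses force the same $c$ on both sides, so $y=y_*$.

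Conversely, let $y=y_*$. Then $q$ is continuously differentiable on $(0,1/2)$ with $q(0+)=0$, so (9) is an equality. Both bracketed factors in the integrand of (8) are proportional to $y^{-p/4-1}$, so (8) is an equality too. □

We now connect the divergences with least squares. Suppose that $u_g\to u$ locally uniformly on $(0,1)$ along a sequence $g\to\infty$, with $u_g,u\in\mathcal U_r$. Fix $\delta\in(0,1/4)$, and put $J_\delta=[\delta,1-\delta]$ and $w=u^{r-2}$. Define
$$E_n(v)=\inf\sum_I\ \min_{L\text{ affine}}\int_Iw\,(v-L)^2,$$
where the infimum is over partitions of $J_\delta$ with at most $n$ cells.

**Lemma 4.** *There is a constant $C$, depending only on $r$, such that for every $\eta\in(0,1/2)$,*
$$\liminf g^4R_g(u_g)\ge\frac{r^2}2\liminf g^4E_{g+1}(u_g),$$
$$\limsup g^4R_g(u_g)\le\frac{r^2}2\limsup g^4E_{\lfloor(1-2\eta)g\rfloor}(u_g)+\frac{C\delta}{\eta^4}.$$

*Proof.* Let $\psi(t)=t^r-1-r\log t$ in the KL case, and $\psi(t)=2(t^{r/2}-1)^2$ in the Hellinger case. Both functions are non-negative and equivalent to $r^2(t-1)^2/2$ as $t\to1$. Put $\Psi(f)=\int u_g^r\,\psi(f/u_g)$. When $f\in\mathcal U_r$, this is the divergence in the definition of $R_g$.

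For the lower bound, pass to a subsequence that realizes the limit inferior, which we may assume finite. Choose approximants $f_g$ within $g^{-5}$ of the infimum. Since $H^2\le K$, we have $H(u^r,f_g^r)\to0$ in both cases. By compactness, $f_g\to u$ uniformly on $J_\delta$. Therefore
$$\Psi(f_g)\ge\Big(\frac{r^2}2-o(1)\Big)\int_{J_\delta}w\,(u_g-f_g)^2\ge\Big(\frac{r^2}2-o(1)\Big)E_{g+1}(u_g).$$

For the upper bound, we may use unnormalized $f\in\mathcal P_g$. Indeed, if $\Psi(f)\to0$, the normalized function has divergence at most $(1+o(1))\Psi(f)$. In the KL case, this follows from $\log\int f^r\le\int f^r-1$. In the Hellinger case, let $\omega\in[0,\pi/2]$ be the angle between $u_g^{r/2}$ and $f^{r/2}$ in $\mathcal L_2$. Then $\Psi(f)\ge2\sin^2\omega$, while the normalized divergence is $8\sin^2(\omega/2)$.

Partition $J_\delta$ so as to come within $g^{-5}$ of $E_{\lfloor(1-2\eta)g\rfloor}(u_g)$. Near the endpoints, use the blocks $B_j=[2^{-j-1}\delta,2^{-j}\delta]$, for $0\le j<\lceil5\log_2g\rceil$, and their mirror images. Partition $B_j$ so as to attain $e_{n_j}(u_g;B_j)$, where
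$$n_j=\big\lceil\tfrac12(1-2^{-1/5})\,2^{-j/5}\eta g\big\rceil .$$
By (6), $u_g$ varies by at most a factor of two on $B_j$, and its slope drops there by at most $2\max_{B_j}u_g/|B_j|$. Thus (4) and (6) give
$$\sum_j\max_{B_j}u_g^{r-2}\;e_{n_j}(u_g;B_j)\le C\sum_j\frac{2^{-j}\delta}{n_j^4}\le\frac{C\delta}{\eta^4g^4}. \tag{10}$$
The mirror images are treated in the same way.

Refine further by cutting each block into $\lceil\sqrt g\rceil$ equal parts, and $J_\delta$ into $\lceil\sqrt g/\delta\rceil$ equal parts. For large $g$, the total number of cells is at most $(1-\eta)g+o(g)\le g-1$. By (6), $\log u_g$ oscillates by at most $g^{-1/2}$ on each cell.

Let $f=\min_IL_I$, where the $L_I$ are the least-squares lines of $u_g$ on these cells. On a cell $I$, Lemma 3(i) gives $\min(u_g,L_I)\le f\le L_I$. Hence
$$|f-u_g|\le|L_I-u_g|\le Cg^{-1/2}u_g\quad\text{on } I. \tag{11}$$
On the two uncovered end intervals, the same lemma gives $f\ge u_g$. So $f\ge0$ for large $g$, and $f\in\mathcal P_g$. Moreover, $f\le2f(1/2)\le C$ by concavity. The end intervals have length at most $g^{-5}$, and the integrand of $\Psi(f)$ is at most $2f^r$ there. They contribute $O(g^{-5})$.

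By (11), the cells contribute at most $(r^2/2+o(1))\sum_I\int_Iu_g^{r-2}(u_g-L_I)^2$. The terms from the blocks are bounded by (10). On $J_\delta$, we have $u_g^{r-2}/w\to1$ uniformly, and $\max_Iw/\min_Iw\to1$ uniformly over cells. The remaining terms therefore sum to at most $(1+o(1))\big(E_{\lfloor(1-2\eta)g\rfloor}(u_g)+g^{-5}\big)$. □

Write $A_\delta=\int_{J_\delta}(wa^2)^{1/5}$, which increases to $A(u)$ as $\delta\downarrow0$. We first obtain the error at a fixed density.

**Theorem 3.** *For every $r>0$ and $u\in\mathcal U_r$,*
$$\lim_{g\to\infty}g^4R_g(u)=\frac{r^2A(u)^5}{1440}\le\kappa_r:=\frac{3\varpi^4}{40}\Big(\frac r{r+1}\Big)^2,$$
*and the limit equals $\kappa_r$ if and only if $u=u_*$.*

*Proof.* On $J_\delta$, let $\Phi(I)=\big(\min_L\int_Iw(u-L)^2\big)^{1/5}$. By Lemma 3(ii) and the almost everywhere Taylor expansion, Lemma 2 applies with $\beta=2/5$ and $\phi=(wa^2/720)^{1/5}$.

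Add $\lceil\sqrt n\rceil$ equally spaced points to a nearly optimal partition for $E_n(u)$. This does not increase $\sum_I\Phi(I)^5$, and Hölder's inequality gives
$$\sum_I\Phi(I)^5\ge\big(n+\lceil\sqrt n\rceil\big)^{-4}\Big(\sum_I\Phi(I)\Big)^5 .$$
By Lemma 2(i), $\liminf n^4E_n(u)\ge(\int\phi)^5$. For $b>\int\phi$, Lemma 2(ii) with $t=b/n$ gives $E_n(u)\le b^5/n^4$ for large $n$. Hence $n^4E_n(u)\to A_\delta^5/720$.

Apply Lemma 4 with $u_g=u$, and let $\delta\to0$ and then $\eta\to0$. Proposition 2 gives the bound and its equality case. □

We can now let the density depend on the number of components.

**Theorem 4.** *For every $r>0$,*
$$\lim_{g\to\infty}g^4\sup_{u\in\mathcal U_r}R_g(u)=\gamma\,\kappa_r,$$
*where $\gamma\in(1,15/4]$ is the constant of Proposition 1 and does not depend on $r$.*

*Proof.* For the upper bound, take any sequence $u_g\in\mathcal U_r$. Pass to a subsequence that realizes $\limsup g^4R_g(u_g)$ and converges locally uniformly to some $u\in\mathcal U_r$. Let $\mu_g=-u_g''$ and $\mu=-u''$.

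Choose $\delta$ and a partition of $J_\delta$ such that $u$ is differentiable at all cell endpoints. By concavity, the one-sided derivatives of $u_g$ converge at these points, so $\mu_g(I)\to\mu(I)$ for each cell. For $\epsilon>0$, put
$$b_I=\big(\mu(I)^2|I|^3\max_Iw\big)^{1/5}+\epsilon|I|,\qquad b=\sum_Ib_I .$$
Let $n=\lfloor(1-2\eta)g\rfloor$, and allocate $\lfloor nb_I/b\rfloor$ subcells to $I$. These numbers tend to infinity, so (4) and Proposition 1 give
$$\limsup n^4E_n(u_g)\le\frac\gamma{720}\sum_Ib_I^5\,\frac{b^4}{b_I^4}=\frac{\gamma b^5}{720}.$$
By Lemma 2(i), $b\to A_\delta$ as $\epsilon$ and the mesh tend to zero. Apply Lemma 4, and let $\delta\to0$ and then $\eta\to0$. This gives
$$\limsup g^4R_g(u_g)\le\frac{\gamma r^2A(u)^5}{1440}\le\gamma\kappa_r .$$

For the lower bound, we insert many small copies of a hard least-squares example into $u=u_*$. Fix $\delta$, $n\ge2$ and $\epsilon\in(0,1)$. Choose a continuous concave $v$ on $[0,1]$, with slope drop at most one, such that
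$$720n^4e_n(v;[0,1])\ge\gamma-\epsilon .$$
After subtracting a linear function, we have $-1\le v'\le0$.

Let $m=\lceil g/(n-1)\rceil$, and cut $J_\delta$ into $m$ blocks $J$ with $\int_J(wa^2)^{1/5}=A_\delta/m$. Here $w$, $a$ and $\mu$ refer to $u_*$. As $w$ and $a$ are continuous and positive on $J_\delta$, the mesh tends to zero. Moreover, uniformly over blocks,
$$\mu(J)^2|J|^3\min_Jw=(1+o(1))(A_\delta/m)^5. \tag{12}$$

Put $\Delta_g=\sum_J\mu(J)|J|$, which tends to zero. Define $\tilde u_g$ by $\tilde u_g(0)=\Delta_g$, by $\tilde u_g'=u_*'$ outside $J_\delta$, and by
$$\tilde u_g'(x)=u_*'(s)+\mu(J)\,v'\big((x-s)/|J|\big)\quad\text{on each block } J=[s,t].$$
This derivative is non-increasing, and it differs from $u_*'$ by at most $\mu(J)$ on $J$. Thus $\tilde u_g$ is concave and $u_*\le\tilde u_g\le u_*+2\Delta_g$. Multiplying by a factor that tends to one gives $u_g\in\mathcal U_r$, with $u_g\to u_*$ uniformly. By construction,
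$$e_j(\tilde u_g;J)=\mu(J)^2|J|^3e_j(v;[0,1])\qquad\text{for all } j\ge1. \tag{13}$$

Take any partition of $J_\delta$ with at most $g+1$ cells, and add the block endpoints. If block $J$ now contains $n_J$ cells, then $\sum_Jn_J\le g+m\le mn$. The sequence $e_j(v;[0,1])$ is non-increasing, and it is convex by Lemma 3(iii). Hence
$$\sum_Je_{n_J}(v;[0,1])\ge m\,e_n(v;[0,1]).$$
Together with (12) and (13), this yields
$$\liminf g^4E_{g+1}(u_g)\ge(n-1)^4A_\delta^5\,e_n(v;[0,1])\ge\Big(1-\frac1n\Big)^4\frac{(\gamma-\epsilon)A_\delta^5}{720}.$$
Apply the lower bound of Lemma 4, and let $\epsilon\to0$, $n\to\infty$ and $\delta\to0$. Since $r^2A(u_*)^5/1440=\kappa_r$, the proof is complete. □

*Remark* 3. For polygonal densities, $\kappa_1=3\varpi^4/160\approx0.886$. The density attaining this limit is proportional to $Q(2\min(x,1-x))^{3/8}$, where $Q$ is the $\mathrm{Beta}(\frac78,\frac12)$ quantile function. It behaves like a multiple of $x^{3/7}$ near zero, so an assumption of bounded second derivative excludes it.

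*Remark* 4. For the squared family, $\kappa_2=\varpi^4/30\approx1.576$. Since $\sqrt h\in\mathcal U_2$ whenever $h\in\mathcal C$, Theorems 3 and 4 supply a rate and a leading constant for Proposition 2 of Nguyen & McLachlan (2017). They do so over the larger class of all densities with a concave square root.

*Remark* 5. Because $\gamma>1$, the supremum over densities and the limit in $g$ do not commute. A density whose curvature oscillates at the scale of the knots can be harder to approximate, by a fixed factor, than any single density is asymptotically. This contrasts with the area lost by polygons inscribed in convex discs, where the ellipse is extremal for every number of vertices (Sas, 1939). The value of $\gamma$ within $(1,15/4]$ remains open.
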